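# Logarithmic Label Complexity and Polylogarithmic Regret for Deep ReLU Networks under Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study streaming active learning when the Bayes-optimal classifier is a $k$-class ReLU network of any depth and width, with $p$ parameters and inputs in the unit ball of $\mathbb R^d$. For every input distribution and Lebesgue-almost every weight vector, we prove that $(8+o(1))\,dp\log_2(1/\varepsilon)$ noiseless labels suffice to reach error $\varepsilon$. As a bound for all architectures, this is optimal up to a factor $O(d)$. Under the hard-margin noise condition, we also prove that a form of Bayesian uncertainty sampling has polylogarithmic cumulative regret and requests polylogarithmically many labels. The rates involve no kernel norm, effective dimension or disagreement coefficient. They follow from a combinatorial theorem: after an arbitrarily small random perturbation of its first layer, the labels that any network gives to any $T$ points can be recovered, with high probability, from $2dp\log_2T+o(\log T)$ of them. Our results concern labels and regret, not running time.

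## 1 Introduction

Labels are often the most expensive ingredient in training a neural network (NN). Active learning tries to save them by letting the learner choose which ones to request. In the streaming setting, instances arrive one at a time, and the learner must predict a class and decide at once whether to pay for the label. The model result is binary search: a threshold on the line is learned to error $\varepsilon$ from $O(\log(1/\varepsilon))$ labels, while passive learning needs order $1/\varepsilon$. The basic question of neural active learning is whether networks enjoy the same exponential saving.

In the worst case they do not. Already for halfspaces in the plane, some distributions force $\Omega(1/\varepsilon)$ labels [6], and the same holds for every class of infinite star number [15]. Positive results have therefore restricted the input distribution, or have carried a factor such as the disagreement coefficient, which can be as large as $1/\varepsilon$.

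For NNs, Wang et al. [22] gave the first streaming guarantees. Ban et al. [4], whose paper is our starting point, state logarithmic regret and label bounds under a hard margin. Three limitations remain. First, both analyses concern very wide networks that stay near their initialization and behave like kernel methods. Second, their bounds contain data-dependent terms that need not stay bounded as the stream grows. Third, outside the kernel regime, the bounds of Zhu and Nowak [23] are polynomial in $1/\varepsilon$ unless the classifier may abstain. We show that exponential savings hold for networks of any fixed size, under every input distribution, once a null set of target weights is excluded.

### 1.1 Main contributions

We propose the algorithm FacetAL (**Facet**-based **A**ctive **L**earning) and obtain the following results. (1) FacetAL exactly labels an arbitrary pool of $T$ points with $2dp\log_2T+o(\log T)$ queries, for most small affine perturbations of any ReLU network. (2) Its streaming version reaches error $\varepsilon$ with $O(dp\log(1/\varepsilon))$ labels, for every input distribution and almost every network. Noise with margin $\gamma$ costs a further factor $O(\gamma^{-2}\log\log(1/\varepsilon))$. (3) In the same generality, an uncertainty sampling rule has polylogarithmic cumulative regret and label count, without knowing $\gamma$. (4) Lower bounds show that order $p\log(1/\varepsilon)$ labels can be necessary, and that the pool bound must depend polynomially on the inverse failure probability.

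Hidden layers create three obstacles. The version space is not convex. The decision boundary can have far more than $p$ facets, whose positions depend on each other. Near a corner of the boundary, a label does not reveal which facet caused it. We handle the first two by charging almost all queries, for all facets, to a single halving process. For the third, we show that under a random dilation, the points near the rim of a facet rarely carry much information beyond that of its interior points.

### 1.2 Related Work

Exponential savings are known for halfspaces under near-uniform or log-concave distributions [8, 2], and for smoothly parametrized classes under smooth densities and nondegeneracy conditions [9]. Sharma [20] obtains them for every halfspace when the marginal has full support and gives no mass to hyperplanes. For arbitrary pools, greedy methods approximate the optimal number of queries [6, 12], but this optimum can be linear in the pool size.

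We use asymptotic, target-dependent rates in the spirit of Balcan, Hanneke and Vaughan [1]. Hanneke et al. [14] characterize the rates achievable for all targets and distributions at once. Our perturbation model is an instance of smoothed analysis [21]. Later streaming bounds that apply to NNs depend on a neural tangent kernel (NTK) norm [3], or on an eluder dimension or disagreement coefficient [19]. We know of no earlier distribution-free exponential saving for general ReLU networks with hidden layers.

Several ingredients are borrowed. Testing a majority labeling on a small set of points is the membership-halving method [16, 13]. Our test sets come from the quantitative Steinitz theorem [5]. Choosing among candidates by querying where they disagree is standard [1]. Querying by posterior disagreement, and counting such queries by information gain, comes from query by committee [8]. The same uncertainty score is used with Bayesian NNs in practice [10].

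Section 2 defines the problem and Section 3 gives the algorithms. Section 4 states the guarantees, Section 5 concludes, and the Appendix contains all proofs.

## 2 Problem Definition

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$ and let $[k]$ be the label set, with $d,k\ge2$. Fix a fully connected ReLU architecture with biases, $k$ outputs and $p$ parameters. For $\theta\in\mathbb R^p$, let $h_\theta(x)$ be the first index of a largest output.

The examples $(x_t,y_t)$ are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times[k]$. Its marginal $\mathcal D_X$ is unknown and arbitrary. Before round $t$ the learner holds a classifier $\hat h_t$. It sees $x_t$, predicts $\hat h_t(x_t)$, and decides whether to request $y_t$.

**Assumption 2.1 ($\gamma$-margin).** There are $\theta^*\in\mathbb R^p$ and $\gamma\in(0,1]$ such that, for all $x$ and all $i\ne h_{\theta^*}(x)$,
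$$\mathbb P(y=h_{\theta^*}(x)\mid x)-\mathbb P(y=i\mid x)\ge\gamma .$$

This is the hard margin of [4], with a network as the Bayes-optimal classifier. It limits only the label noise, and $\gamma=1$ is the noiseless case. Instances may lie arbitrarily close to the decision boundary.

**Definition 2.1 (Population regrets [4]).** The latest and cumulative regrets are
$$R_t=\mathbb P_{\mathcal D}(\hat h_t(x)\ne y)-\mathbb P_{\mathcal D}(h_{\theta^*}(x)\ne y),\qquad \mathbf R_T=\sum_{t=1}^TR_t .$$
Note that $R_t\le\mathcal D_X(\hat h_t\ne h_{\theta^*})$.

**Definition 2.2 (Label complexity).** $\mathbf N_T$ is the number of labels requested in rounds $1,\dots,T$. The label complexity $N(\varepsilon)$ is $\mathbf N_t$ for the last round $t$ with $R_t>\varepsilon$. It is $0$ if there is no such round, and $\infty$ if there are infinitely many.

We use three facts about the architecture. Throughout, $C$ denotes constants that may change from line to line.

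- **(F1)** There is $m_0$ such that each $h_\theta$ is constant on every open cell of some arrangement of at most $m_0$ hyperplanes. Take the zero sets of the nonconstant affine functions that give the pre-activations and output differences, over all activation patterns.
- **(F2)** Networks realize at most $CT^p$ labelings of any $T$ points. Each label is determined by the signs of boundedly many polynomials in $\theta$ of bounded degree, so Warren's bound on sign patterns applies [11].
- **(F3)** For an invertible affine map $A$ of $\mathbb R^d$, we have $h_\theta\circ A^{-1}=h_{A\theta}$. Here $\theta\mapsto A\theta$ is an invertible linear map of $\mathbb R^p$ that changes only the first layer.

Affine maps carry the Lebesgue measure of $\mathbb R^{d(d+1)}$. All arbitrary choices in the algorithms are made by fixed measurable rules.

## 3 Proposed Algorithms

FacetAL (Algorithm 1) labels a finite pool $K\subset\mathcal X$. It tries every coarse description of the decision boundary and sharpens each one twice. We describe its components first, and then the two streaming algorithms.

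*Types.* Given an axis $e\in[d]$, the *shadow* $x^{(e)}\in\mathbb R^{d-1}$ is $x$ with coordinate $e$ deleted. For $u\in\mathbb R^d$, put
$$\ell_u(x)=x_e-\langle u,(x^{(e)},1)\rangle .$$
A *type* consists of:

- a number $m\le m_0$;
- for each $j\in[m]$, an axis $e_j$ and a cube $V_j=z_j+(-1,1)^d$, with $z_j\in\mathbb Z^d$ and $\|z_j\|_\infty\le1/\delta$;
- a set $\Sigma\subset\{\pm1\}^m$ of sign vectors and a map $\Phi:\Sigma\to[k]$.

Here $\delta$ is a confidence parameter. Whenever we work with index $j$, $\ell_u$ refers to the axis $e_j$.

*States and readable points.* A *state* of a given type is a tuple $E=(E_1,\dots,E_m)$ of nonempty sets $E_j\subset V_j$. Index $j$ is *decided* at $x$ if $\ell_u(x)$ has the same nonzero sign for all $u\in E_j$. Let $\Sigma_E(x)$ be the set of $\sigma\in\Sigma$ that agree with all decided signs at $x$. The point $x$ is *$j$-readable* if some decoder $r_x:[k]\to\{\pm1\}$ satisfies
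$$r_x(\Phi(\sigma))=\sigma_j\quad\text{for all }\sigma\in\Sigma_E(x).$$
If the state is correct, the label of such a point reveals its side of hyperplane $j$.

*Locating one hyperplane (Algorithm 2).* For a convex set $P$, write
$$\widehat P=P+\lambda(P-P),$$
where $\lambda=\lambda(d)\ge1$ is the constant of Lemma 6.6 and $\widehat\emptyset=\emptyset$. Locate proposes the cell $P$ suggested by a plurality vote and tests it on at most $2d$ points. A failed test halves the set of possible labelings. A passed test places the unknown hyperplane in $\widehat P$, provided the state is correct.

*Refining a state.* Refine$(E)$ runs Locate$(E,j)$ for each $j$. For each returned $P$, it covers $\widehat P$ by at most $(1+2(\lambda+1)/\delta^2)^d$ translates of $\delta^2(P-P)$, using the usual packing bound. It returns all states $(E_j\cap Z_j)_{j\in[m]}$, where $Z_j$ ranges over the translates obtained for index $j$.

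---

**Algorithm 1: FacetAL$(K,T,\delta)$**, for $|K|\le T$

1. Let $\mathcal H$ be the set of labelings of $K$ realized by networks. After every query, including those in subroutines, delete the labelings it contradicts. Halt with any output if none remain.
2. Set $w_2=\delta/T$, $\;w_1=\delta/\ln(1/w_2)$ and $w_0=\delta/\ln(1/w_1)$.
3. For every type, partition each $V_j$ into at most $(C/w_0)^d$ boxes of diameter at most $w_0/2$. List all states consisting of one box per index.
4. Do twice: replace every listed state $E$ by the states of Refine$(E)$.
5. Turn each state into a candidate labeling $x\mapsto\Phi(\sigma)$, with any $\sigma\in\Sigma_E(x)$. Use label $1$ if $\Sigma_E(x)$ is empty.
6. While two different candidates remain, query a point where they differ and delete the contradicted candidates. Output a survivor, or any labeling if there is none.

---

**Algorithm 2: Locate$(E,j)$**

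Let $S$ be the set of $j$-readable points of $K$. Repeat the following until more than $1/\delta$ sets have been recorded, counting repetitions, and then return them.

1. For $x\in S$, let $\hat y(x)$ be a most common label of $x$ in $\mathcal H$, and put $g(x)=r_x(\hat y(x))$.
2. Let $P=\{u\in V_j: g(x)\ell_u(x)>0\text{ for all }x\in S\}$.
3. By Lemma 6.6, choose $Y\subset S$ with $|Y|\le2d$ and $\{u\in V_j: g(x)\ell_u(x)>0\text{ for all }x\in Y\}\subset\widehat P$.
4. Query $Y$. If some answer differs from $\hat y$, the test *fails*: go back to Line 1.
5. If $P=\emptyset$, return the sets recorded so far. Otherwise record $P$.
6. Put $\nu(x)=\sup_{u\in\widehat P}|\ell_u(x)|$. Query a maximal set $Y'\subset S$ whose functions $u\mapsto\ell_u(x)/\nu(x)$ are pairwise more than $\delta^2$ apart in the supremum norm on $\widehat P$.

---

*From pools to streams (Algorithm 3).* A query at a stored point is answered by waiting for nearby instances.

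**Algorithm 3: FacetAL-S$(\gamma)$**

In phase $i=2,3,\dots$, put $T_i=2^{2^i}$. Put $n_i=1$ if $\gamma=1$, and $n_i=\lceil2i/\gamma^2\rceil$ otherwise.

1. Store the next $T_i$ instances as $K$, requesting no labels.
2. Run FacetAL$(K,T_i,i^{-2})$. To answer a query at $x$, request the labels of the next $n_i$ instances within distance $T_i^{-2}$ of $x$, and return the most frequent one.
3. If some network agrees with the output on $K$, predict with it from now on.

---

*Uncertainty sampling (Algorithm 4).* Waiting for nearby instances can cause large cumulative regret. BayesAL instead queries whenever its posterior is uncertain. It never runs FacetAL, which enters only its analysis. Let $\pi$ be the standard Gaussian measure on $\mathbb R^p$, and let $a$ be the integer of Theorem 4.1.

**Algorithm 4: BayesAL**

Epoch $i=4,5,\dots$ lasts $2^i$ rounds. At its start, set $\rho=i^{-(4a+3)}$, $M=\rho^{-4}$ and $W=\mathbb R^p$, and empty the batch. In each round:

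1. Let $\hat h(x)$ be a most likely value of $h_\theta(x)$ under $\pi(\cdot\mid W)$. Predict $\hat h(x_t)$.
2. Let $U=\{x:\pi(h_\theta(x)\ne\hat h(x)\mid W)\ge\rho\}$. If $x_t\in U$, request $y_t$ and add the example to the batch.
3. If the batch has $M+1$ examples, let $x$ be its first instance, and let $\hat\theta$ make the fewest errors on the other $M$. Replace $W$ by $\{\theta\in W:h_\theta(x)=h_{\hat\theta}(x)\}$, provided this set has positive measure. Empty the batch.

## 4 Regret Analysis

We begin with the combinatorial theorem. Say that FacetAL *succeeds* on a network $h$ if it outputs $h|_K$ when answered by $h$, and $h$ is constant on the open ball of radius $\delta/(2\sqrt d\,T)$ around each point of $K$.

**Theorem 4.1.** *There are $C_0$ and an integer $a\ge1$, depending only on the architecture, with the following property. Let $T\ge16$, $\delta\in(0,1/3)$, and $K\subset\mathcal X$ with $|K|\le T$. Whatever the answers, FacetAL makes at most*
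$$Q(T,\delta)=2dp\log_2T+C_0\Big(\frac{\ln\ln T}{\delta}\Big)^a$$
*queries. Moreover, for every $\theta\in\mathbb R^p$ and every compact set $\mathcal A$ of invertible affine maps,*
$$\operatorname{Leb}\{A\in\mathcal A:\text{FacetAL does not succeed on }h_{A\theta}\}\le C(\theta,\mathcal A)\,\delta ,$$
*where $C(\theta,\mathcal A)$ does not depend on $K$, $T$ or $\delta$.*

Thus the network and the pool may both be chosen adversarially, provided $A$ is then drawn from some neighborhood of the identity. The next two theorems are the streaming consequences.

**Theorem 4.2.** *For every marginal $\mathcal D_X$, Lebesgue-almost every $\theta^*$, and every label distribution satisfying Assumption 2.1, FacetAL-S almost surely satisfies, as $\varepsilon\to0$,*
$$N(\varepsilon)\le\begin{cases}(8+o(1))\,dp\,\log_2(1/\varepsilon)&\text{if }\gamma=1,\\[2pt](16+o(1))\,\gamma^{-2}dp\,\log_2(1/\varepsilon)\,\log_2\log_2(1/\varepsilon)&\text{if }\gamma<1.\end{cases}$$

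**Theorem 4.3.** *For every marginal $\mathcal D_X$, Lebesgue-almost every $\theta^*$, and every label distribution satisfying Assumption 2.1, BayesAL almost surely satisfies*
$$\mathbf R_T=O\big((\log T)^{20a+19}\big)\qquad\text{and}\qquad\mathbf N_T=O\big((\log T)^{20a+19}\big).$$

In both theorems, the exceptional null set depends only on $\mathcal D_X$ and the architecture. The time at which the rates set in is random, and depends on $\mathcal D$ and $\theta^*$.

**Comparison with [4, 22].** The hard-margin bounds of [4] grow with the radius of a ball around initialization and with the total squared training error attainable in that ball. They are logarithmic only when both terms stay small, and [3] notes that no trade-off between them was given. The bounds of [22, 3] contain the NTK norm of the conditional probabilities on the observed points. Under a hard margin these probabilities jump at the decision boundary, so this norm diverges when the data accumulate on both sides of a boundary point. Theorems 4.2 and 4.3 cover that situation. On the other hand, those papers use practical training procedures and do not require the Bayes-optimal classifier to be a network of known size.

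**Proposition 4.4 (Lower bounds).**

*(a) Let $k=2$ and $\gamma=1$, let $\mathcal D_X$ be uniform on $\mathcal X$, and take one hidden layer of any width. There is a nonempty open set of weights such that every learner, for almost every $\theta^*$ in it, almost surely has $N(\varepsilon)\ge(\frac14-o(1))\,p\log_2(1/\varepsilon)$.*

*(b) Let $h$ be the indicator of $\{x_d>1\}$, and let $\mathcal A$ be a compact neighborhood of the identity. For some $c>0$ and all small $\delta$, there is a pool on which every deterministic strategy with fewer than $c\,\delta^{-(d-1)/2}$ queries mislabels $h\circ A^{-1}$ for a set of $A\in\mathcal A$ of measure at least $\delta$.*

**Remark 4.1.** With hidden units, a continuous prior alone is not enough. Consider the ReLU classifier $\mathbb 1\{|x_1-t|<x_2\}$, with $t$ uniform on $(0,1/2)$, and the pool of points $(\frac{2i-1}{4T},\frac1{4T},0,\dots,0)$ for $i\in[T]$. Exactly one uniformly random point is positive, so $\Omega(T)$ queries are needed. Our proof uses perturbations that shift, tilt and dilate every facet.

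**Remark 4.2.** The lower-order terms are large. The proof gives $a=O(m_0d)$, and $m_0$ can be exponential in the number of units. Proposition 4.4(b) shows that $a$ must grow at least linearly with $d$.

**Remark 4.3.** The upper bounds use only (F1)–(F3). They therefore also hold for leaky ReLU, maxout and threshold units, as long as the input enters through a fully connected layer with biases.

## 5 Conclusion

Under every input distribution on the unit ball, almost every ReLU network can be learned with exponentially fewer labels than the passive rate $1/\varepsilon$. Under hard-margin noise, uncertainty sampling keeps both the regret and the number of labels polylogarithmic. We have not determined whether the factor $d$ in Theorem 4.2 is necessary, or whether the exponent in Theorem 4.3 can be made independent of the architecture. Smooth activations and efficient algorithms also remain open.

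## References

[1] M.-F. Balcan, S. Hanneke, and J. W. Vaughan. The true sample complexity of active learning. *Machine Learning*, 2010.

[2] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[3] Y. Ban, I. Agarwal, Z. Wu, Y. Zhu, K. Weldemariam, H. Tong, and J. He. Neural active learning beyond bandits. *ICLR*, 2024.

[4] Y. Ban, Y. Zhang, H. Tong, A. Banerjee, and J. He. Improved algorithms for neural active learning. *NeurIPS*, 2022.

[5] I. Bárány, M. Katchalski, and J. Pach. Quantitative Helly-type theorems. *Proc. Amer. Math. Soc.*, 1982.

[6] S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.

[7] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.

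[9] E. Friedman. Active learning for smooth problems. *COLT*, 2009.

[10] Y. Gal, R. Islam, and Z. Ghahramani. Deep Bayesian active learning with image data. *ICML*, 2017.

[11] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[12] A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. *JMLR*, 2013.

[13] S. Hanneke. Teaching dimension and the complexity of active learning. *COLT*, 2007.

[14] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. *NeurIPS*, 2024.

[15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[16] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[17] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

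[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2014.

[19] A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.

[20] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[21] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[22] Z. Wang, P. Awasthi, C. Dann, A. Sekhari, and C. Gentile. Neural active learning with performance guarantees. *NeurIPS*, 2021.

[23] Y. Zhu and R. Nowak. Active learning with neural networks: insights from nonparametric statistics. *NeurIPS*, 2022.

---

The **Appendix** proves Theorem 4.1 in Section 6, Theorems 4.2 and 4.3 in Section 7, and Proposition 4.4 in Section 8.

## 6 Proof of Theorem 4.1

### 6.1 Notation

Fix $\theta$. It suffices to treat one small compact neighborhood $\mathcal A$ of the identity. Indeed, a general compact set is covered by finitely many sets $\mathcal A'A_1$, where $\mathcal A'$ is the neighborhood belonging to the network $A_1\theta$. The map $A\mapsto AA_1$ multiplies Lebesgue measure by a constant.

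In the analysis of success, constants may depend on $\theta$ and the architecture, but never on $K$, $T$, $\delta$ or $A$. We may assume that $\delta$ is below such a constant, since otherwise the measure bound is trivial.

*Hyperplanes.* By (F1), choose distinct hyperplanes $H_1^0,\dots,H_m^0$ for $h_\theta$. Let $e_j$ be an axis on which the normal of $H_j^0$ has its largest absolute coordinate. The target $h_{A\theta}$ has the hyperplanes $H_j=AH_j^0$. If $\mathcal A$ is small enough, the following hold for all $A\in\mathcal A$.

- $H_j$ is the zero set of $\ell_j:=\ell_{u_j}$, where $u_j=u_j(A)$ lies in an admissible cube $V_j$ that does not depend on $A$.
- The first $d-1$ coordinates of $u_j$ lie in $[-2,2]$, so $\ell_j$ is $2\sqrt d$-Lipschitz.
- $A$ and $A^{-1}$ are $2$-Lipschitz. The function $\ell_j\circ A$ equals its value for $A=\mathrm{id}$ times a factor in $[1/2,2]$.

Hence the set $\Sigma$ of sign vectors of cells, and their labels $\Phi$, do not depend on $A$. These data form the *true type*.

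A *facet* is a relatively open $(d-1)$-dimensional face of the arrangement whose two adjacent cells have different labels. Let $F_j$ be the closure of the union of the facets in $H_j$.

Hoffman's bound [17] says that the distance from a point to a nonempty polyhedron is at most a constant times the point's largest violation of the defining inequalities. Apply it to the finitely many feasible systems of inequalities $\pm\ell_j\ge0$ for $A=\mathrm{id}$, and transport it by $A$. This gives one constant $\kappa\ge1$ that is valid for all these systems and all $A\in\mathcal A$.

**Definition 6.1.** A state $E$ of the true type is *$w$-accurate* if, for every $j$, we have $u_j\in E_j$, and $j$ is decided at every $x\in K$ with
$$|\ell_j(x)|\ge w\quad\text{and}\quad\operatorname{dist}(x,F_j)\le\kappa|\ell_j(x)|.$$

*Shadows.* Fix $j$, and let $\iota:\mathbb R^{d-1}\to H_j^0$ invert the shadow map. Let $B=B(A)$ be the affine map $y\mapsto(A\iota(y))^{(e_j)}$. After shrinking $\mathcal A$, $B^{-1}$ exists and is $2$-Lipschitz.

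The map $A\mapsto A\circ\iota$ is linear and onto the space of affine maps $\mathbb R^{d-1}\to\mathbb R^d$. The map $A\circ\iota$ has shadow $B$ and $e_j$-coordinate $\langle u_j,(B\,\cdot\,,1)\rangle$, so $(B,u_j)$ are smooth local coordinates on that space. Therefore:
$$\text{the image of Lebesgue measure on }\mathcal A\text{ under }A\mapsto(B,u_j)\text{ has a bounded density.}\tag{6.1}$$
This image is supported in $\mathcal B\times V_j$ for a bounded set $\mathcal B$.

For each facet of $h_\theta$ in $H_j^0$, let $G$ be its shadow, which is an open convex set. Fix $y_0\in G$ and put
$$D_s(y)=y_0+e^s(y-y_0),\qquad K_G(B)=\{x\in K:x^{(e_j)}\in BG\}.$$
The corresponding facet of the target has shadow $BG$. The sets $K_G(BD_s)$ increase with $s$.

Given $w>0$, let $s=\beta w$ for a large constant $\beta$, and assume $s\le1$. Define
$$S_j^{\pm}=\bigcup_GK_G(BD_{\pm s}),$$
where the union is over the facets in $H_j^0$. For $\beta$ large enough:

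- **(W1)** Every $x\in K$ with $\operatorname{dist}(x,F_j)<\kappa w$ lies in $S_j^+$.
- **(W2)** Let $x\in S_j^-$, and let $\bar x\in H_j$ have the same shadow as $x$. Then $\bar x$ lies in a facet, and $|\ell_i(\bar x)|\ge(1+2\sqrt d)w$ for all $i\ne j$.

For (W1), convexity gives $D_sG=G+(e^s-1)(G-y_0)$, and $G-y_0$ contains a fixed ball around the origin. For (W2), write $\bar x=e^{-s}z+(1-e^{-s})z_0$, where $z$ and $z_0=A\iota(y_0)$ lie in the same facet. Each $\ell_i$ with $i\ne j$ has constant sign on that facet. So $|\ell_i(\bar x)|\ge(s/2)|\ell_i(z_0)|$, and $|\ell_i(z_0)|$ is bounded below.

*Regular parameters.* For $S\subset K$, the *cells of $S$* are the nonempty subsets of $V_j$ obtained by fixing a nonzero sign of $\ell_u(x)$ for every $x\in S$. For a cell $\Omega$ with centroid $c$, write $\Omega^t=c+t(\Omega-c)$. Call $u\in V_j$ *regular for $S$* if:

1. $u$ lies in a cell;
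2. $u\in\widehat\Omega$ for at most $1/\delta$ cells $\Omega$;
3. $u\notin\Omega^{1+\delta}\setminus\Omega^{1-\delta}$ for every cell $\Omega$.

*Good maps.* Given $w'\in(0,1/e)$, define norms on $\mathbb R^d$ by
$$\|v\|_S=\max\Big\{\|v\|_\infty,\ \max_{x\in S}\frac{|\langle v,(x^{(e_j)},1)\rangle|}{|\ell_j(x)|+w'}\Big\}.$$
Call $A$ *$(w,w')$-good* if, for every $j$, the parameter $u_j$ is regular for $S_j^-$ and
$$\|v\|_{S_j^+}\le2^{d+1}\|v\|_{S_j^-}\quad\text{for all }v\in\mathbb R^d.\tag{6.2}$$

### 6.2 Proof of the Theorem

*Number of queries.* A label other than the chosen most common one is carried by at most half of $\mathcal H$. So each failed test at least halves $\mathcal H$. By (F2), all failed tests together cost at most $2d(p\log_2T+C)$ queries.

The functions in Line 6 of Locate lie on the unit sphere of a $(d+1)$-dimensional normed space, so $|Y'|\le(3/\delta^2)^{d+1}$. Apart from failed tests, a call of Locate therefore costs at most $C\delta^{-2d-3}$ queries.

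There are at most $C\delta^{-m_0d}$ types, each with at most $(C/w_0)^{m_0d}$ initial states. Each round of refinement multiplies the number of states by at most $C\delta^{-(2d+1)m_0}$. Line 6 of Algorithm 1 uses at most one query per candidate. Since $1/w_0\le C\delta^{-2}\ln\ln T$, these costs total at most $C_0(\ln\ln T/\delta)^a$ with $a=O(m_0d)$. All constants in this count depend only on the architecture.

*Success.* We have $w_0,w_1,w_2\le\delta$ and $w_0\ln(1/w_1)=w_1\ln(1/w_2)=\delta$. By Lemma 6.1, outside a set of measure $C\delta$, the map $A$ is both $(w_0,w_1)$-good and $(w_1,w_2)$-good. By (6.1), outside a further set of measure $CTw_2=C\delta$,
$$|\ell_j(x)|\ge w_2\quad\text{for all }j\text{ and all }x\in K.\tag{6.3}$$
Fix $A$ outside these sets. By (6.3) and the Lipschitz bound on $\ell_j$, the target is constant on the required balls.

The initial state of the true type whose boxes contain the $u_j$ is $w_0$-accurate. This is because $\ell_u(x)$ varies by at most $\sqrt2\,w_0/2<w_0$ over a box. Applying Lemma 6.4 twice, the final list contains a $w_2$-accurate state. By (6.3) and Lemma 6.2(a), its candidate labeling is correct. This candidate is never deleted, so it is the output. ∎

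### 6.3 Main Lemmas

**Lemma 6.1 (Most maps are good).** *The maps $A\in\mathcal A$ that are not $(w,w')$-good have measure at most $C(\delta+w\ln(1/w'))$.*

*Proof.* Fix $j$. By (6.1), it suffices to bound the Lebesgue measure of the bad pairs $(B,u_j)$.

First fix $B$, which fixes $S_j^-$. Its cells cover $V_j$ up to a null set, and their volumes sum to $2^d$. By Lemma 6.5, $\sum_\Omega\operatorname{vol}\widehat\Omega\le C$. Markov's inequality shows that condition 2 of regularity fails on measure at most $C\delta$. Condition 3 fails on measure at most $2^d((1+\delta)^d-(1-\delta)^d)\le C\delta$.

Now fix $u_j$ and a facet shadow $G$. For any affine map $B$ of $\mathbb R^{d-1}$, let
$$\Psi(B)=-\log_2\operatorname{vol}\{v:\|v\|_{K_G(B)}\le1\},\qquad\Delta(B)=\Psi(BD_s)-\Psi(BD_{-s}).$$
The unit ball here lies between the cubes of radii $w'/d$ and $1$. So $\Psi$ takes values in an interval of length $d\log_2(d/w')$. The function $t\mapsto\Psi(BD_t)$ is nondecreasing. Hence $\Delta\ge0$, and the integral telescopes:
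$$\int_0^1\Delta(BD_t)\,dt\le2sd\log_2(d/w').$$

For $t\in[0,1]$, the map $B\mapsto BD_t$ is linear with bounded determinant. Choose a bounded set $\mathcal B'$ containing all the sets $\mathcal BD_{-t}$. Changing variables and averaging over $t$ gives
$$\int_{\mathcal B}\Delta(B)\,dB\le C\int_{\mathcal B'}\int_0^1\Delta(BD_t)\,dt\,dB\le Cw\ln(1/w').$$
Thus $\Delta(B)\le1$ outside a set of measure $Cw\ln(1/w')$.

Suppose $\Delta(B)\le1$. Let $\mathbb B_+\subset\mathbb B_-$ be the unit balls of the norms for $K_G(BD_{s})$ and $K_G(BD_{-s})$. Let $v\in\mathbb B_-$ have norm $\Lambda>0$ with respect to $\mathbb B_+$. The sets $(tv+\mathbb B_+)/2$, for $t\in[-1,1]$, lie in $\mathbb B_-$. Taking values of $t$ spaced $2/\Lambda$ apart gives at least $\Lambda$ of them with disjoint interiors. So
$$\Lambda2^{-d}\operatorname{vol}\mathbb B_+\le\operatorname{vol}\mathbb B_-\le2\operatorname{vol}\mathbb B_+ ,$$
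and $\Lambda\le2^{d+1}$. Taking the maximum over the finitely many $G$ gives (6.2). ∎

**Lemma 6.2 (Reading signs from labels).** *Let $E$ be $w$-accurate, and let $x\in K$ lie on no hyperplane $H_i$.*

*(a) If $|\ell_i(x)|\ge w$ for all $i$, then $\Phi(\sigma)=h_{A\theta}(x)$ for all $\sigma\in\Sigma_E(x)$.*

*(b) If $x\in S_j^-$, then $x$ is $j$-readable.*

*Proof.* Let $\Pi$ be the open polyhedron on which every $\ell_i$ decided at $x$ has the same sign as at $x$. Since $u_i\in E_i$, the cells of the arrangement inside $\Pi$ are exactly those with sign vectors in $\Sigma_E(x)$. One of them contains $x$.

Let $I$ be the set of $i$ such that some facet in $H_i$ meets $\Pi$. No $i\in I$ is decided at $x$. Moreover:

> $(*)$ Two cells in $\Pi$ whose signs agree on $I$ have the same label.

Indeed, a generic segment between the two cells stays in $\Pi$ and avoids all faces of codimension at least two. It crosses no $H_i$ with $i\in I$, so it crosses no facet.

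We claim that $|\ell_i(x)|<w$ for all $i\in I$. Let $i\in I$ maximize $|\ell_i(x)|$, and let $z\in\Pi$ lie in a facet in $H_i$. Put
$$L=\{z'\in\Pi\cap H_i:\operatorname{sign}\ell_l(z')=\operatorname{sign}\ell_l(z)\text{ for all }l\in I\setminus\{i\}\}.$$
This set is nonempty and relatively open in $H_i$. By $(*)$, each of its points that lies on no other hyperplane separates the same two labels as $z$ does. Hence $\overline L\subset F_i$.

The polyhedron $\overline L$ is defined by the weak versions of these constraints. The point $x$ satisfies those coming from $\Pi$, and violates the others by at most $|\ell_i(x)|$. Hoffman's bound gives $\operatorname{dist}(x,F_i)\le\kappa|\ell_i(x)|$. Since $i$ is undecided and $E$ is $w$-accurate, $|\ell_i(x)|<w$. This proves the claim.

In case (a), the claim gives $I=\emptyset$, and $(*)$ applies.

In case (b), if $j$ is decided at $x$, a constant decoder works. Otherwise take $\bar x$ from (W2). Since $\bar x\in F_j$ and $\|x-\bar x\|=|\ell_j(x)|$, accuracy forces $|\ell_j(x)|<w$. By (W2) and the Lipschitz bound, for every $i\ne j$ we have $|\ell_i(x)|>w$, with the same sign as at $\bar x$. So $I\subset\{j\}$ and $\bar x\in\Pi$. By $(*)$, the label of a cell in $\Pi$ depends only on $\sigma_j$. The two labels differ because $\bar x$ lies in a facet. Hence a decoder exists. ∎

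**Lemma 6.3 (Correctness of Locate).** *Suppose the answers come from a network, and $r_x(\text{answer at }x)=\operatorname{sign}\ell_{u^*}(x)$ for every $j$-readable $x$. Suppose $u^*\in V_j$ is regular for some set $S^-$ of $j$-readable points. Then one of the translates $Z$ built by Refine for index $j$ contains $u^*$, and every $u\in Z$ satisfies*
$$\|u-u^*\|_\infty\le4\delta^2,\qquad|\ell_u(x)-\ell_{u^*}(x)|\le2(d+1)\delta\,|\ell_{u^*}(x)|\quad\text{for all }x\in S^-.$$

*Proof.* When a test passes, $g$ gives the true signs on $Y$, so $u^*\in\widehat P$. In particular $P\ne\emptyset$, and Locate records more than $1/\delta$ sets. Each recorded $P$ lies in a cell $\Omega$ of $S^-$ with $u^*\in\widehat\Omega$. By regularity there are at most $1/\delta$ such cells. We show that a cell not containing $u^*$ is used at most once.

Let $P\subset\Omega$ be recorded, with $u^*\notin\Omega$, and let $c$ be the centroid of $\Omega$. By regularity, $u^*\notin\Omega^{1+\delta}$. So $(u^*+\delta c)/(1+\delta)$ lies in $V_j\setminus\Omega$. Hence for some $x\in S^-$, the affine function $\psi(u)=g(x)\ell_u(x)$ is positive on $\Omega$ and satisfies $\psi(u^*)\le-\delta\psi(c)$. By Lemma 6.5, $|\psi|\le(\lambda+1)(d+1)\psi(c)$ on $\widehat\Omega\supset\widehat P$. Therefore
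$$\psi(u^*)\le-\tau\,\nu(x),\qquad\text{where }\tau=\frac{\delta}{(\lambda+1)(d+1)}>\lambda\delta^2\tag{6.4}$$
for small $\delta$.

By maximality of $Y'$, there is $x'\in Y'$ such that $\psi'(u)=g(x)\ell_u(x')$ satisfies
$$\Big|\frac{\psi}{\nu(x)}-\frac{\psi'}{\nu(x')}\Big|\le\delta^2\quad\text{on }\widehat P.$$
By (6.4), $\psi'(u^*)<0$.

Let $P'$ be recorded later. All labelings in $\mathcal H$ then agree with the answers on $Y\cup Y'$. Hence $P'\subset\widehat P$ and $\psi'<0$ on $P'$, which gives $\psi<\delta^2\nu(x)$ on $P'$. If also $P'\subset\Omega$, then $0<\psi<\delta^2\nu(x)$ on $P'$. It follows that $\psi>-\lambda\delta^2\nu(x)$ on $\widehat{P'}$. This contradicts (6.4), because $u^*\in\widehat{P'}$.

So some recorded $P$ lies in the cell $\Omega_*$ containing $u^*$. Let $Z$ be a translate in the cover of $\widehat P$ that contains $u^*$. For $u\in Z$, we have $u-u^*\in2\delta^2(\Omega_*-\Omega_*)$, which gives the first bound.

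Let $c$ now be the centroid of $\Omega_*$. For $x\in S^-$, choose the sign so that $\psi(u)=\pm\ell_u(x)$ is positive on $\Omega_*$. Regularity gives $u^*\in\Omega_*^{1-\delta}$, so $\psi(u^*)\ge\delta\psi(c)$. By Lemma 6.5,
$$|\psi(u)-\psi(u^*)|\le2\delta^2(d+1)\psi(c)\le2(d+1)\delta\,\psi(u^*).\qquad∎$$

**Lemma 6.4 (One refinement).** *Let $A$ be $(w,w')$-good, and let no point of $K$ lie on a hyperplane $H_j$. If $E$ is $w$-accurate, then Refine$(E)$ contains a $w'$-accurate state.*

*Proof.* Fix $j$. The true sign vector of each $x\in K$ lies in $\Sigma_E(x)$, so the decoders return the true signs. By Lemma 6.2(b), all points of $S_j^-$ are $j$-readable. Lemma 6.3 gives a translate $Z_j\ni u_j$ with $\|u-u_j\|_{S_j^-}\le2(d+1)\delta$ for all $u\in Z_j$. By (6.2),
$$|\ell_u(x)-\ell_j(x)|\le2^{d+2}(d+1)\delta\,(|\ell_j(x)|+w')\qquad(u\in Z_j,\ x\in S_j^+).$$
For small $\delta$, the right side is less than $|\ell_j(x)|$ whenever $|\ell_j(x)|\ge w'$.

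Now let $x\in K$ satisfy $|\ell_j(x)|\ge w'$ and $\operatorname{dist}(x,F_j)\le\kappa|\ell_j(x)|$. If $|\ell_j(x)|\ge w$, then $E_j$ already decides $j$ at $x$. Otherwise $x\in S_j^+$ by (W1), and $Z_j$ decides it. So $(E_j\cap Z_j)_j$ is $w'$-accurate. ∎

### 6.4 Ancillary Lemmas

**Lemma 6.5.** *Let $\Omega\subset\mathbb R^d$ be nonempty, bounded, open and convex, with centroid $c$. Then $\widehat\Omega\subset\Omega^{1+\lambda+\lambda d}$. Every affine function $\psi$ that is positive on $\Omega$ satisfies $\psi\le(d+1)\psi(c)$ on $\Omega$.*

*Proof.* Both claims follow from Minkowski's inclusion $-(\Omega-c)\subset d(\Omega-c)$ [18]. For the second, evaluate $\psi$ at $c-(u-c)/d\in\Omega$. ∎

**Lemma 6.6.** *There is $\lambda=\lambda(d)\ge1$ such that, if finitely many open halfspaces in $\mathbb R^d$ have bounded intersection $P$, then at most $2d$ of them have intersection contained in $\widehat P$.*

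*Proof.* If $P=\emptyset$, this is Helly's theorem. Otherwise, by John's theorem, we may assume that $P$ contains the open unit ball and lies in the ball of radius $d$. Write the halfspaces as $\langle a_i,u\rangle<1$. By polarity, the convex hull of the $a_i$ contains the ball of radius $1/d$.

The quantitative Steinitz theorem [5] gives $r(d)\in(0,1]$ with the following property. If the convex hull of a set contains the unit ball, then at most $2d$ of its points have a convex hull containing the concentric ball of radius $r(d)$. Applied to the points $da_i$, it yields at most $2d$ halfspaces whose intersection lies in the ball of radius $d/r(d)$. Take $\lambda=d/r(d)$. ∎

In Locate, the lemma is applied to the constraints from $S$ together with those defining $V_j$.

**Lemma 6.7 (VC bounds, from (F2) and [7, Chapter 12]).** *Let $n\ge2$.*

*(a) With probability at least $1-1/n$, every network that agrees with $h_{\theta^*}$ on $n$ i.i.d. instances disagrees with it on mass at most $C\ln n/n$.*

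*(b) Under any distribution on $\mathcal X\times[k]$, a network with the fewest errors on $n$ i.i.d. examples has expected error at most $C\sqrt{\ln n/n}$ above that of the best network.*

## 7 Proofs of Theorems 4.2 and 4.3

### 7.1 Proof of Theorem 4.2

Every stored point lies in the support of $\mathcal D_X$ almost surely, so every phase ends. The pool of phase $i$ is an i.i.d. sample from $\mathcal D_X$. By Lemma 7.1, for almost every $\theta^*$, the probabilities that FacetAL does not succeed on $h_{\theta^*}$ are summable over the phases. Fix such a $\theta^*$.

In phase $i$, FacetAL makes at most $Q_i=Q(T_i,i^{-2})=(2dp+o(1))2^i$ queries. For large $i$, success implies that $h_{\theta^*}$ is constant within distance $T_i^{-2}$ of every pool point. If $\gamma=1$, all simulated answers are then correct. If $\gamma<1$, Hoeffding's inequality shows that each answer is wrong with probability at most $k\exp(-n_i\gamma^2/2)\le ke^{-i}$. The sum $\sum_iQ_ike^{-i}$ is finite.

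Apply Lemma 6.7(a) and the Borel–Cantelli lemma. Almost surely, for all large $i$, the network chosen at the end of phase $i$ has regret at most
$$\varepsilon_i=C\ln T_i/T_i=2^{-(1-o(1))2^i}.$$

For small $\varepsilon$, let $i$ be the least index with $\varepsilon_i\le\varepsilon$. Then $2^i\le(2+o(1))\log_2(1/\varepsilon)$, and
$$N(\varepsilon)\le n_i\sum_{l\le i}Q_l\le(4dp+o(1))\,2^in_i\le(8+o(1))\,dp\,n_i\log_2(1/\varepsilon).$$
For $\gamma=1$ we have $n_i=1$. Otherwise $n_i\le(2+o(1))\gamma^{-2}\log_2\log_2(1/\varepsilon)$. ∎

### 7.2 Proof of Theorem 4.3

Consider epoch $i$. In the *ideal run*, Line 3 of BayesAL updates $W$ with $h_{\theta^*}(x)$ in place of $h_{\hat\theta}(x)$. We first analyze this run with $\theta^*$ drawn from $\pi$. Given the instances, $\pi(\cdot\mid W)$ is then the conditional law of $\theta^*$ given the updates so far.

*Step 1: few updates.* Let $J$ be the number of updates, and condition on the instances. The sequence of labels used in updates is a function of the labeling of $2^i$ points. By (F2), its entropy is at most $Ci$. Each of these labels belongs to a point of $U$, so its conditional entropy given the earlier ones is at least $-\ln(1-\rho)\ge\rho$. The chain rule gives $\mathbb EJ\le Ci/\rho$.

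The number of queries is at most $(M+1)(J+1)$. Its expectation equals $\mathbb E\sum_t\mathcal D_X(U_t)$, where the sum runs over the epoch. By Markov's inequality, with probability at least $1-Ci^{-2}$,
$$J\le i^3/\rho\qquad\text{and}\qquad\sum_t\mathcal D_X(U_t)\le i^3\rho^{-5}.\tag{7.1}$$

*Step 2: few confident errors.* Let $O=\{x\notin U:\hat h(x)\ne h_{\theta^*}(x)\}$. We bound the probability that the following fails:
$$\mathcal D_X(O)\le16\big(\mathcal D_X(U)+2^{-i}\big)\quad\text{throughout the epoch}.\tag{7.2}$$

For $l=0,\dots,i$, draw an auxiliary sample $K_l$ of $2^l$ instances, independently of everything else. Suppose (7.2) fails. At the first failure, choose $l$ with $1\le2^l\mathcal D_X(O)<2$. Then $K_l$ misses $O$ with probability at most $1/e$, and meets $U$ with probability at most $1/8$. So, with conditional probability at least $1/2$, it meets $O$ and misses $U$.

Let $\varphi_{i,l}(\theta^*)$ be the probability that FacetAL$(K_l,2^i,i^{-3})$ does not succeed on $h_{\theta^*}$. This run makes at most $Q\le Ci^{4a}$ queries, so $Q\rho\le1/2$ for large $i$. Let $\mathcal E_{i,l}$ be the event of Lemma 7.2 for $K_l$. That lemma gives
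$$\mathbb P\big((7.2)\text{ fails}\mid\theta^*\big)\le2\sum_{l=0}^i\Big(\varphi_{i,l}(\theta^*)+\mathbb P(\mathcal E_{i,l}\mid\theta^*)\Big),$$
where $\mathbb P(\mathcal E_{i,l})\le2k\rho(Q+1)\le Ci^{-3}$.

Since $\sum_i(i+1)i^{-3}<\infty$, Lemma 7.1 shows that $\sum_{i,l}\varphi_{i,l}(\theta^*)$ is finite almost everywhere. The other failure probabilities have a finite sum on average over $\pi$. As $\pi$ is equivalent to Lebesgue measure, we conclude that for almost every $\theta^*$, the probabilities that (7.1) or (7.2) fails are summable in $i$. For almost every $\theta^*$, we also have $\pi(W)>0$ throughout the ideal run, almost surely. Fix such a $\theta^*$. Nothing so far depends on the label noise.

*Step 3: noise.* The real and ideal runs agree until an update has $h_{\hat\theta}(x)\ne h_{\theta^*}(x)$. For the analysis, complete an unfinished batch with independent examples. Given the past, each batch is then an i.i.d. sample from $\mathcal D$ conditioned on $x\in U$. Its first instance is independent of $\hat\theta$.

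Under this conditional law, $h_{\theta^*}$ is Bayes-optimal. The excess error of any classifier is at least $\gamma$ times its disagreement with $h_{\theta^*}$. By Lemma 6.7(b), an update is wrong with probability at most $C\gamma^{-1}\sqrt{\ln M/M}$. So one of the first $i^3/\rho$ updates is wrong with probability at most $C\gamma^{-1}i^3\rho\sqrt{\ln M}$. This is summable, because $\rho\le i^{-7}$.

*Conclusion.* By Borel–Cantelli, almost surely, in all but finitely many epochs the real run equals the ideal run and satisfies (7.1) and (7.2). Such an epoch requests at most $4i^3\rho^{-5}$ labels. Since $R_t\le\mathcal D_X(U_t)+\mathcal D_X(O_t)$, its regret is at most $17i^3\rho^{-5}+16$. Round $T$ lies in an epoch $i\le\log_2(T+16)$, and $i^3\rho^{-5}=i^{20a+18}$. Summing over the epochs proves the theorem. ∎

### 7.3 Main Lemmas

**Lemma 7.1 (From perturbations to almost every network).** *Consider countably many runs FacetAL$(K_n,T_n,\delta_n)$, on random pools whose laws do not depend on $\theta$, with $\sum_n\delta_n<\infty$. Let $\varphi_n(\theta)$ be the probability that run $n$ does not succeed on $h_\theta$. Then $\sum_n\varphi_n(\theta)<\infty$ for almost every $\theta$.*

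*Proof.* Let $\mathcal N$ be the set where the sum diverges. For every $\theta$ and every compact $\mathcal A$, Theorem 4.1 gives
$$\int_{\mathcal A}\sum_n\varphi_n(A\theta)\,dA\le C(\theta,\mathcal A)\sum_n\delta_n<\infty .$$
So $\{A:A\theta\in\mathcal N\}$ is null for every $\theta$. By Fubini's theorem, $\{\theta:A\theta\in\mathcal N\}$ is null for some $A$. By (F3), $\mathcal N$ is a linear image of this set, and is therefore null. ∎

**Lemma 7.2 (Confident predictions are correct).** *Consider an epoch of the ideal run with $\theta^*\sim\pi$, and fix its instances and a pool $K$. Fix a deterministic strategy that outputs a labeling of $K$ after at most $Q$ queries, where $Q\rho\le1/2$. There is an event $\mathcal E$ of probability at most $2k\rho(Q+1)$ with the following property. Outside $\mathcal E$, if the strategy labels $K$ correctly for $h_{\theta^*}$, then $\hat h=h_{\theta^*}$ on $K$ at every time when $K\cap U=\emptyset$.*

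*Proof.* For $0\le q\le Q$, let $\Theta_q$ be the set of $\theta$ that give the same first $q$ answers as $\theta^*$. If the strategy stops early, the remaining sets are equal. Let $\Theta_{Q+1}$ consist of those $\theta\in\Theta_Q$ for which the output is correct if and only if it is correct for $\theta^*$.

The possible values of $\Theta_q$ form a finite partition of $\mathbb R^p$. Each part splits into at most $k$ parts at the next level. Let $\mathcal E$ be the event that, for some $q\le Q$ and at some time,
$$\pi(\Theta_{q+1}\mid\Theta_q\cap W)<2\rho .$$

Fix a part $\Theta$ at level $q$ and one of its subparts $\Theta'$. Given $\theta^*\in\Theta$, the quantity $\pi(\Theta'\mid\Theta\cap W)$ is the conditional probability of $\theta^*\in\Theta'$ given the updates so far. Stop at the first time it falls below $2\rho$. The probability that this time exists and $\theta^*\in\Theta'$ is then at most $2\rho\,\pi(\Theta)$. Summing over $\Theta'$, $\Theta$ and $q$ gives $\mathbb P(\mathcal E)\le2k\rho(Q+1)$.

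Now work outside $\mathcal E$, at a time when $K\cap U=\emptyset$. At a point $x\in K$, any label of posterior probability at least $\rho$ equals $\hat h(x)$, and so has posterior probability above $1-\rho$.

We show by induction that $\pi(\Theta_q\mid W)\ge1-q\rho$ for $q\le Q$. This is clear for $q=0$. If it holds for $q$, then
$$\pi(\Theta_{q+1}\mid W)\ge2\rho\cdot\tfrac12=\rho .\tag{7.3}$$
So the true answer to query $q+1$, if there is one, has posterior probability at least $\rho$, and hence above $1-\rho$. This gives the claim for $q+1\le Q$.

Finally, apply (7.3) with $q=Q$. If the output is correct for $\theta^*$, all $\theta\in\Theta_{Q+1}$ label $K$ as $\theta^*$ does. So at each $x\in K$ the true label has posterior probability at least $\rho$, and equals $\hat h(x)$. ∎

## 8 Proof of Proposition 4.4

(a) With $q$ hidden units, $p=q(d+3)+2\le4qd$. Choose unit vectors $v_1,\dots,v_q$ and a small $t>0$ so that the caps $\{x\in\mathcal X:\langle v_j,x\rangle\ge1-2t\}$ are disjoint. Consider the network whose output difference is
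$$-t+\sum_{j=1}^q\max\{0,\langle v_j,x\rangle-1+2t\}.$$
For weights in a small neighborhood, one class is a union of $q$ disjoint caps. The map from the weights to the $qd$ parameters of these caps is a submersion. If two such networks disagree on mass at most $2\varepsilon$, their cap parameters are within $C\varepsilon$ of each other. So a set of these weights with pairwise disagreement at most $2\varepsilon$ has measure at most $C\varepsilon^{qd}$.

Fix the instances and the learner's randomness. The first $n$ labels, or all labels if fewer are requested, form one of at most $2^n$ sequences. Suppose two targets give the same sequence and both have $N(\varepsilon)\le n$. Then a single classifier is $\varepsilon$-accurate for both. Take the one held when label $n+1$ is requested, or any sufficiently late one if that never happens. Hence, over the neighborhood,
$$\int\mathbb P(N(\varepsilon)\le n\mid\theta^*)\,d\theta^*\le C2^n\varepsilon^{qd}.$$
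Apply Borel–Cantelli with $\varepsilon=2^{-l}$ and $n=\lfloor qdl-2\log_2l\rfloor$. Since $N(\varepsilon)$ is monotone in $\varepsilon$, this gives $N(\varepsilon)\ge(1-o(1))\,qd\log_2(1/\varepsilon)$.

(b) For small $\tau$, take $T\ge c\tau^{-(d-1)}$ unit vectors that are pairwise $4\tau$ apart, in a small fixed neighborhood of $(0,\dots,0,1)$. Let $x$ be one of them. If $v$ is a unit vector with $\|v-x\|\le\tau$ and $t\in(\tau^2,2\tau^2)$, then the halfspace $\{z:\langle v,z\rangle>1-t\}$ contains $x$ and no other pool point.

The map from $A$ to the parameters $(v,t)$ of $h\circ A^{-1}$ is a submersion at the identity. So each pool point is the only positive point for a set of $A\in\mathcal A$ of measure at least $c\tau^{d+1}$.

Consider a strategy with fewer than $T/2$ queries, and follow it along the all-negative answers. It leaves more than $T/2$ points unqueried, and its output is the same whichever of them is the positive one. So it fails on measure at least $(T/2-1)\,c\tau^{d+1}\ge c'\tau^2$. Taking $\tau=\sqrt{\delta/c'}$ proves the claim. ∎
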